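# Speculative Sampling without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling accelerates a diffusion model without changing the law of its output, but it relies on the Gaussian noise injected at every step. We ask whether deterministic samplers, such as DDIM or the Euler scheme for flow matching, can also be accelerated exactly. Reproducing a trajectory of a $K$-step sampler requires $K$ sequential model calls. We show that the law of its final state can be reproduced exactly at much lower cost, and we determine the optimal dependence on $K$. If the velocity field has an $\alpha$-Hölder derivative, $O(\log d)$ parallel calls suffice on average in dimension $d$, whatever the value of $K$. With only a bounded derivative, $\Omega(K)$ calls are necessary. The optimal expected total number of evaluations is of order $\sum_{n\le K}n^{-\alpha(\alpha+3/2)}$, which stays bounded exactly when $\alpha>1/2$. In that regime, the law of the ODE solution itself can be sampled without discretization error at finite expected cost.

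## 1. Motivation

Diffusion and flow models generate a sample by applying a neural velocity field many times in sequence (Song et al., 2021; Lipman et al., 2023). Most ways of shortening this computation, such as distillation, coarser solvers or truncated Picard iterations, change the law of the output. Speculative sampling (Leviathan et al., 2023) does not. De Bortoli et al. (2025) brought it to diffusion models: a cheap draft proposes several states, the target model checks them in one parallel call, and a reflection repairs the first rejected state.

Their procedure hides the error of the draft in the noise of each step. They list deterministic samplers among its limitations and suggest adding noise to them. For a learned field and a finite step size, however, adding noise changes the output law.

Is the noise necessary? A deterministic sampler has one source of randomness, its initial state. Whether this is enough turns out to depend on the smoothness of the field. The table gives the optimal expected cost of one exact sample as a function of the number of steps $K$.

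| Velocity field | Parallel calls | Total evaluations |
|---|---|---|
| $C^1$ | $\Theta(K)$ | $\Theta(K)$ |
| $C^{1,\alpha}$, $0<\alpha<1/2$ | $\Theta(1)$ | $\Theta(K^{1-\alpha(\alpha+3/2)})$ |
| $C^{1,1/2}$ | $\Theta(1)$ | $\Theta(\log K)$ |
| $C^{1,\alpha}$, $1/2<\alpha\le 1$ | $\Theta(1)$ | $\Theta(1)$ |

We establish the following results, with all proofs given in the Supplementary Material.

- No algorithm can accelerate the exact *trajectory* of a deterministic sampler (Section 3.2). We therefore verify only the final state, and give exact speculative samplers based on a Picard draft and on a frozen draft (Sections 3.3 and 3.4).
- We prove the upper and lower bounds in the table (Section 4). The upper bounds are logarithmic in the dimension for calls and polynomial for evaluations.
- The law of an ODE solution with Gaussian initial condition can be sampled exactly, at uniformly bounded expected cost, if and only if the smoothness exponent $1+\alpha$ exceeds $3/2$ (Section 5).

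## 2. Speculative Sampling for Stochastic Samplers

In De Bortoli et al. (2025), the draft and target transitions are $\mathcal N(m^p,\sigma^2\mathrm{Id})$ and $\mathcal N(m^q,\sigma^2\mathrm{Id})$. Each draft state is verified by reflection maximal coupling (Bou-Rabee et al., 2020), which rejects it with probability

$$2\Phi\big(\|m^p-m^q\|/(2\sigma)\big)-1,$$

where $\Phi$ is the standard normal c.d.f. The whole output trajectory then has the target law. Two of their drafts need no training. The *frozen* draft holds the velocity constant over a window, and the *Picard* draft runs a few parallel fixed-point iterations (Shih et al., 2023).

As $\sigma\to0$, the rejection probability tends to one unless $m^p=m^q$. Since the coupling is maximal, no other coupling of the two transitions does better. We will keep the two drafts and replace the verification.

## 3. Speculative Sampling for Deterministic Samplers

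### 3.1. Target model and cost

Let $\gamma=1/K$ and $t_k=k\gamma$. The target is

$$Y_0\sim\mathcal N(0,\mathrm{Id}),\qquad Y_{k+1}=Y_k+\gamma\, b(t_k,Y_k). \tag{1}$$

We write $Y_K=F^q(Y_0)$ and denote its law by $q$. DDIM has this form, with the denoiser as velocity, after rescaling the state and time and choosing a uniform grid. We also allow $K=\infty$, $\gamma=0$, in which case $F^q$ is the time-one map of $\dot Y=b(t,Y)$.

Fix $M\ge1$. Let $\mathcal B_0$ be the set of $C^1$ fields $b:[0,1]\times\mathbb R^d\to\mathbb R^d$ with $\|b\|\le M$ and $\|Db\|\le M$. Here $D$ is the derivative in $(t,x)$, and matrices carry the operator norm. For $\alpha\in(0,1]$, let $\mathcal B_\alpha$ be the set of $b\in\mathcal B_0$ such that

$$\|Db(u)-Db(u')\|\le M\|u-u'\|^\alpha\quad\text{for all }u,u'.$$

An algorithm knows $K,d,M,\alpha$, uses exact real arithmetic, and accesses $b$ only through its values. An *evaluation* returns $b$ at one point. A *call* is any finite batch of evaluations, so calls are what De Bortoli et al. report as NFE.

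An algorithm is *exact* if, for every $b\in\mathcal B_\alpha$, it stops almost surely and its output has law $q$. We write $\mathsf C_\alpha(K)$ and $\mathsf E_\alpha(K)$ for the infima, over exact algorithms, of the worst-case expected numbers of calls and of evaluations.

Throughout, $C$ denotes constants depending only on $M$ and $\alpha$, and $\varphi$ is the standard Gaussian density. For upper bounds we assume $K\ge4M$, since otherwise we can simply run (1). Each step is then a diffeomorphism, and $q$ has a density.

### 3.2. Verifying the trajectory: an obstruction

The stochastic algorithm reproduces the entire chain. Without noise, even its two endpoints cannot be obtained faster than by running it.

**Proposition 3.1 (No exact trajectory).** *Let $K<\infty$ and $\alpha\in[0,1]$. Suppose that, for every $b\in\mathcal B_\alpha$, an algorithm returns a pair $(z,F^q(z))$ with $z$ of its own choosing. Then for some $C^\infty$ field in $\mathcal B_\alpha$ it makes at least $K$ calls almost surely.*

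A fast exact sampler must therefore return a point without ever learning exactly which initial state leads to it.

### 3.3. Verifying the final state

A *draft* is a diffeomorphism $F^p$ of $\mathbb R^d$. Let $p$ be the density of $F^p(Y_0)$, and set

$$\ell(z)=\log\frac{q}{p}\big(F^p(z)\big),\qquad B(z)=\tfrac14\big(1+\|z\|^2/d\big).$$

A *verifier* is a randomized procedure that, given $z$, returns $\xi$ with

$$\mathbb E[\xi]=\ell(z),\qquad|\xi|\le B(z). \tag{2}$$

Algorithm 1 slightly inflates the initial noise and applies a classical Poisson acceptance test (Beskos et al., 2006; Chen et al., 2026a).

> **Algorithm 1: Speculative sampling for a deterministic sampler**
>
> 1. Sample $Z\sim\mathcal N\big(0,(1-\tfrac1{2d})^{-1}\mathrm{Id}\big)$ and compute the draft $\tilde Y=F^p(Z)$.
> 2. Sample $P\sim\mathrm{Poisson}(2B(Z))$ and independent verifier outputs $\xi_1,\dots,\xi_P$ at $Z$.
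> 3. Return $\tilde Y$ with probability $\prod_{i\le P}\frac{B(Z)+\xi_i}{2B(Z)}$. Otherwise go to 1.

**Proposition 3.2 (Validity).** *Algorithm 1 returns a sample from $q$, and each draft is accepted with probability greater than $1/2$. If the expected costs of the draft and of the verifier are at most $C_{\rm dr}$ and $C_{\rm ver}$ for every $z$, the total expected cost is at most $2C_{\rm dr}+3C_{\rm ver}$.*

The difficulty lies in (2). The quantity $\ell(z)$ depends on the target trajectory ending at $\tilde Y$, which we cannot afford to compute, and the bound on $\xi$ must hold on every run.

### 3.4. Draft models and their verifiers

**Picard draft.** Starting from $x^0_k=z$, iterate

$$x_k^{r+1}=z+\gamma\sum_{i<k}b(t_i,x_i^r),\qquad 0\le k\le K. \tag{3}$$

Each iteration is one call. The draft is $x^r_K$, with $r$ of order $(M+\log d)/\alpha$. The verifier approximates $\ell$ by further Picard iterations and finite differences, and removes the remaining bias by a randomized telescoping sum. This uses few calls, but every call visits all $K$ steps.

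**Frozen draft.** To save evaluations, we freeze the velocity on $n_0$ windows of length $h_0=1/n_0$. In other words, $F^p$ is the Euler scheme with $n_0$ steps. For $0<h\le1/(4M)$, define

$$g_h(t,x)=\langle x,b(t,x)\rangle+\tfrac h2\|b(t,x)\|^2-\tfrac1h\log\det\big(\mathrm{Id}+h\nabla_x b(t,x)\big),$$

and define $g_0$ by continuity. By the change of variables formula, an Euler step of size $h$ adds $hg_h$ to the log-density relative to $\varphi$. For $h=0$ the corresponding statement is Liouville's formula.

Let $x(\cdot)$ and $\tilde x(\cdot)$ be the target and draft trajectories ending at $y=F^p(z)$. Draw $U\sim\mathrm{Unif}[0,1]$, and round it down to $t$ on the target grid and to $\tilde t$ on the draft grid. For $K=\infty$, take $t=U$. Then

$$\ell(z)=\mathbb E\big[g_\gamma(t,x(t))-g_{h_0}(\tilde t,\tilde x(\tilde t))\big]. \tag{4}$$

It remains to estimate a Hölder function of the single unknown point $x(t)$. At level $j$, we integrate backward from $y$ by Heun's method on $2^j$ windows, and correct the result by checking the target at one random time in each window.

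The error is typically of order $2^{-j(\alpha+3/2)}$, but the worst-case bound is only $2^{-j(\alpha+1)}$. Using the worst-case bound would give bounded cost only for $\alpha(\alpha+1)>1$. To reach the threshold $1/2$, we couple consecutive levels so that large discrepancies can be recognized in advance. We then oversample them and reduce their weight.

**Proposition 3.3 (Coupled levels).** *Let $\alpha\in(0,1]$, $4M\le K\le\infty$ and $J=\lceil\log_2K\rceil$. Fix $y$ and a grid time $t$, and let $x^\star=x(t)$. For each $j\ge0$ there are a random vector $X_j$ and a random triple $(X,X',W)$ with the following properties.*

1. *The points $X_j,X,X'$ always lie within $C2^{-j}$ of $x^\star$.*
2. *For every continuous $G$, $\ \mathbb E[W(G(X')-G(X))]=\mathbb E[G(X_{j+1})]-\mathbb E[G(X_j)]$.*
3. *On every run, $0\le W\le C$ and $W\|X'-X\|\le C2^{-j(\alpha+3/2)}$.*
4. *Sampling $X_j$ or the triple takes at most $C2^j$ evaluations if $j\le J$, and at most $CK(j-J+1)$ otherwise.*

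Set

$$\theta=\alpha\big(\alpha+\tfrac32\big).$$

Write $n_0=2^{j_0}$ and $G=g_\gamma(t,\cdot)$. The verifier picks a level $j\ge j_0$ with probability $\pi_j=C_1d\,2^{-j\theta}$, samples the triple of that level, and returns

$$\xi=G(X_{j_0})-g_{h_0}(\tilde t,\tilde x(\tilde t))+\pi_j^{-1}W\big(G(X')-G(X)\big). \tag{5}$$

With the remaining probability, the last term is omitted. Appendix C chooses $C_1$ and $n_0$, and replaces the Jacobians in (5) by values of $b$.

## 4. Theoretical analysis

### 4.1. Number of calls

**Theorem 4.1 (Parallel complexity).** *There are absolute constants $c_0,c_1>0$ such that, for all finite $K$ and all $\alpha\in(0,1]$,*

$$\mathsf C_\alpha(K)\le c_0\,\frac{M+\log d}{\alpha},\qquad\text{whereas}\qquad\mathsf C_0(K)\ge c_1\lfloor K/2\rfloor .$$

*The upper bound is attained by Algorithm 1 with the Picard draft.*

The lower bound allows arbitrarily large batches, and its proof uses only $C^\infty$ fields. Smoothness alone therefore does not help: the algorithm needs a quantitative bound on it. Stochastic speculative sampling needs no such information.

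### 4.2. Number of evaluations

**Theorem 4.2 (Total complexity).** *Let $\alpha\in(0,1]$, $1\le K\le\infty$ and $S_K=\sum_{n=1}^Kn^{-\theta}$. There is $c>0$, depending only on $\alpha$, such that*

$$c\,S_K\le\mathsf E_\alpha(K)\le C\big(d^{1/\alpha}+d\,S_K\big).$$

*The upper bound is attained by Algorithm 1 with the frozen draft.*

Since $\theta=1$ exactly when $\alpha=1/2$, the two theorems give the table of Section 1.

- The exponent has a simple interpretation. With $n$ evaluations, a point of the trajectory can be located to accuracy $n^{-(\alpha+3/2)}$. The density is $\alpha$-Hölder, so the decision remains open with probability about $n^{-\theta}$.
- For every $\alpha>0$, the expected fraction of the $K$ steps that are ever evaluated tends to zero, although each step affects the output law.
- For a field with Lipschitz derivative, $Cd$ evaluations suffice on average for every $K$.

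## 5. Speculative Sampling for the Continuous Flow

A deterministic sampler is usually a discretization of an ODE. Finitely many evaluations cannot determine the solution of that ODE, since the field can be changed between the evaluation times. The case $K=\infty$ of the above results shows that its law is nevertheless accessible.

**Corollary 5.1 (Exact simulation of a flow).** *Let $\dot Y=b(t,Y)$ with $Y(0)\sim\mathcal N(0,\mathrm{Id})$. For every $\alpha\in(0,1]$ and $b\in\mathcal B_\alpha$, Algorithm 1 with the frozen draft stops almost surely and returns an exact sample from the law of $Y(1)$. If $\alpha>1/2$, it uses at most $Cd^{1/\alpha}$ evaluations on average. If $\alpha\le1/2$, no exact algorithm has an expected number of evaluations that is bounded over $\mathcal B_\alpha$.*

## 6. Related works

**Speculative sampling.** The method of De Bortoli et al. (2025) has been followed by bounds on parallel complexity (Hu et al., 2025; Anari et al., 2025), block verification (Soen et al., 2026) and draft trees (Bullo et al., 2026). All of these concern stochastic transitions. Picard iteration (Shih et al., 2023) applies to deterministic samplers, but is in general exact only after $K$ iterations.

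**Exact simulation.** Exact algorithms for SDEs (Beskos et al., 2006; Blanchet & Zhang, 2020; Blanchet et al., 2026; Chen et al., 2026b) rely on the driving Brownian motion. Chen et al. (2026a) reach accuracy $\delta$ with $\mathrm{polylog}(1/\delta)$ evaluations of accurate scores. They target the data law, whereas we target the output law of a given field, which need not come from a score. Steps 2 and 3 of Algorithm 1 are the test that they call first-order rejection sampling. Rejection sampling from refinable approximations is classical (Devroye, 1986), and we use randomized telescoping as in Rhee & Glynn (2015). The upper bound in Theorem 4.1 combines these known tools.

**Randomized solvers and Bernoulli factories.** Random sampling times improve the optimal order of ODE solvers by $1/2$ (Heinrich & Milla, 2008; Daun, 2011), and $X_j$ is a solver of this kind. Lower bounds from random bumps go back to Bakhvalov (1959). For independent coin tosses, Nacu & Peres (2005) compare a sample with its random half-samples, and Holtz et al. (2011) relate $\alpha$-Hölder smoothness to running-time tails $n^{-\alpha/2}$. These are the closest precedents for Theorem 4.2. In an ODE, changing the subsample moves all later evaluation points, so averages over subsamples cannot be computed from the data. The weights in Proposition 3.3 overcome this problem.

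## 7. Discussion

Noise at every step is not necessary for exact speculative sampling. The randomness of the initial state suffices once the derivative of the field has a known Hölder modulus. Above smoothness $3/2$, even the total work is bounded independently of the number of steps.

These are query complexity results, and we report no experiments. They assume a bounded field, known smoothness constants and exact arithmetic. The two upper bounds come from different drafts, the Picard verifier uses batches of size $O(dK)$, and the constant in Theorem 4.2 grows exponentially with $M$. The dependence on $K$ is optimal, but we do not claim this for $d$ or $M$.

---

## Organization of the Supplementary Material

Appendix A treats the acceptance test. Appendices B and C prove the upper bounds for the Picard and frozen drafts. Appendix D proves Proposition 3.1 and both lower bounds. We repeatedly use the inequalities $B(z)\ge1/4$ and $d+\|z\|\le6dB(z)$.

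## A. The acceptance test

### A.1. Proof of Proposition 3.2

The density of $Z$ is $\varphi e^B/\mathcal Z$, where

$$\mathcal Z=e^{1/4}\big(1-\tfrac1{2d}\big)^{-d/2}\le e^{1/4}\sqrt2<2.$$

Given $Z$, the acceptance probability is $\mathbb E[((B+\ell)/2B)^P]=e^{\ell-B}$. Hence, for bounded $f$,

$$\mathbb E[f(\tilde Y);\text{ accept}]=\mathcal Z^{-1}\int \Big(f\,\frac qp\Big)(F^p(z))\,\varphi(z)\,\mathrm dz=\mathcal Z^{-1}\int fq .$$

So a trial succeeds with probability $1/\mathcal Z$, and the output has law $q$. Since $\mathbb E[P]=2\mathbb E[B(Z)]\le3/2$, Wald's identity gives the cost bound. ∎

### A.2. Removing a known error

**Lemma A.1.** *Suppose that $|a^{(i)}-a|\le\epsilon2^{-i-2}$ for all $i\ge0$, and let $\mathbb P(I=i)=2^{-i}$ for $i\ge1$. Then $\hat a=a^{(0)}+2^I(a^{(I)}-a^{(I-1)})$ has mean $a$, and $|\hat a-a|\le\epsilon$.*

*Proof.* The mean telescopes, and the error is at most $\epsilon/4+3\epsilon/4$. ∎

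## B. Proof of the upper bound in Theorem 4.1

In this section, $\Lambda$ denotes quantities bounded by $e^{O(M)}$, and all implied constants are absolute. We write $[\cdot]_\alpha$ for the Hölder seminorm.

**The draft.** Let $F_r(z)=x_K^r$ be given by (3), so that $F_r=F^q$ for $r\ge K$. Let $x_k$ be the exact trajectory started at $z$. Induction on $r$ gives

$$\|x^r_k-x_k\|\le\frac{(Mt_k)^{r+1}}{(r+1)!},\qquad\|\nabla_zx_k^r\|\le e^{Mt_k},\qquad[\nabla_zx_k^r]_\alpha\le e^{2Mt_k}.$$

For the third bound, the induction step is $\gamma\sum_{i<k}(Me^{(1+\alpha)Mt_i}+Me^{2Mt_i})\le e^{2Mt_k}$.

In particular, $\|F_r-F^q\|_\infty\le e^{2M}2^{-r}$. Apply the inequality $\|\nabla f\|_\infty\le2\|f\|_\infty/s+[\nabla f]_\alpha s^\alpha$ with $s=2^{-r/2}$ to obtain

$$\|\nabla F_r-\nabla F^q\|_\infty\le\Lambda2^{-\alpha r/2}.$$

Moreover, $\|(\nabla F^q)^{-1}\|\le(1-\gamma M)^{-K}\le e^{2M}$.

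Take $F^p=F_r$, with $r$ a large absolute multiple of $(M+\log d)/\alpha$, rounded up. Then $F^p\circ(F^q)^{-1}-\mathrm{id}$ is $\frac12$-Lipschitz, so $F^p$ is a diffeomorphism. For $y=F^p(z)$ and $z'=(F^q)^{-1}(y)$, we have $\|z'-z\|\le\Lambda2^{-r}$ and

$$\ell(z)=\tfrac12\big(\|z\|^2-\|z'\|^2\big)+\log\det\big(\nabla F^q(z')^{-1}\nabla F^p(z)\big). \tag{6}$$

If $\|A-\mathrm{Id}\|\le1/2$, then $|\log\det A|\le2d\|A-\mathrm{Id}\|$. Therefore

$$|\ell(z)|\le\Lambda(d+\|z\|)2^{-\alpha r/2}\le B(z)/2 .$$

**The verifier.** The target trajectory ending at $y$ is the fixed point of

$$(x_k)_{k<K}\longmapsto\Big(y-\gamma\sum_{i=k}^{K-1}b(t_i,x_i)\Big)_{k<K}.$$

This map is a $\frac12$-contraction for the norm $\max_k(1-2\gamma M)^{K-k}\|x_k\|$, whose weights are at least $e^{-4M}$. Starting from the constant path $y$, any number $r'\ge r$ of calls therefore gives $z'$ to accuracy $\Lambda2^{-r'}$.

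Take forward differences, with step $2^{-r'}$, of $F_{r'}$ at this approximation and of $F^p$ at $z$. The runs of (3) are done in parallel and cost $O(r')$ calls. They give both matrices in (6) to accuracy $\Lambda\sqrt d\,2^{-\alpha r'/2}$.

Hence $O((M+\log d+i)/\alpha)$ calls give $\ell(z)$ to accuracy $B(z)2^{-i-3}$. Lemma A.1 with $\epsilon=B(z)/2$ yields a verifier satisfying (2), with $O((M+\log d)/\alpha)$ expected calls. Proposition 3.2 concludes the proof. ∎

## C. Proof of the upper bound in Theorem 4.2

### C.1. Proof of Proposition 3.3

Reverse time, and set $T=1-t$. Let $\bar s=\lceil Ks\rceil/K$, with $\bar s=s$ if $K=\infty$. Put $\beta(s,x)=-b(1-s,x)$ for $s\le T$, and $\beta(s,x)=0$ for $s>T$. The reversed trajectory, interpolated and stopped at $T$, satisfies

$$\mathsf x(s)=y+\int_0^s\beta(\bar r,\mathsf x(\bar r))\,\mathrm dr .$$

Let $H=2^J/K\in[1,2)$, with $H=1$ if $K=\infty$. Then $x^\star=\mathsf x(H)$.

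For a level $j\le J$, divide $(0,H]$ into $n=2^j$ windows of length $h=H/n$. Their endpoints are grid points. Set $\eta=h^{1+\alpha}$ and $\delta=h^{1/2}\eta$.

**Step 1: the Heun path.** We define $u(s)=y+\int_0^sv(r)\,\mathrm dr$ window by window, with $v=0$ after $T$. On a window $(a,a+h]$ with $a<T$, let $a_+=\min(a+h,T)$ and

$$v_0=\beta(a,u(a)),\qquad v_1=\beta\big(a_+,u(a)+(a_+-a)v_0\big),$$

$$v(r)=v_0+\frac{\bar r-a}{a_+-a}(v_1-v_0)\quad\text{for }a<r\le a_+ .$$

The function $s\mapsto\beta(s,u(a)+(s-a)v_0)$ has $C^{1,\alpha}$ norm at most $C$ on $[a,a_+]$. It therefore differs from its linear interpolant by at most $C\eta$. On the same interval, $\|u(s)-u(a)-(s-a)v_0\|\le h\|v_1-v_0\|\le Ch^2$. Consequently the defect

$$f(r,e)=\beta(\bar r,u(\bar r)+e)-v(r)$$

satisfies $\|f(r,0)\|\le C\eta$, and it is $M$-Lipschitz in $e$.

The true error $e=\mathsf x-u$ solves $e(s)=\int_0^sf(r,e(\bar r))\,\mathrm dr$. Since $\gamma M\le1/4$, Gronwall's inequality gives $\|e\|_\infty\le C\eta$.

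**Step 2: random checks.** Let $\tau_i$ be uniform in the $i$-th window, independently over $i$, and set

$$e_0=0,\qquad e_i=e_{i-1}+hf(\tau_i,e_{i-1}),\qquad X_j=u(H)+e_n .$$

On every run, $\|e_i\|\le C\eta$ and $\|f(\tau_i,e_{i-1})\|\le C\eta$. Thus $\|X_j-x^\star\|\le C\eta$. Steps 1 and 2 use at most $3n$ evaluations.

**Step 3: two consecutive levels.** Let $j<J$, and mark the objects of level $j+1$ with a prime. Draw the fine times $\tau'_1,\dots,\tau'_{2n}$ and independent uniform indices $l(i)\in\{2i-1,2i\}$. Set $\tau_i=\tau'_{l(i)}$. Both levels then have their correct laws.

Let $\kappa=v'-v$. Step 1 gives $\|u-u'\|_\infty\le C\eta$, and the defect bounds then give $\|\kappa\|_\infty\le C\eta$. Define

$$\Delta_i=u(ih)+e_i-u'(ih)-e'_{2i},\qquad V_l=f'(\tau'_l,e'_{l-1})+\kappa(\tau'_l),$$

so that $\|V_l\|\le C\eta$ and $\Delta_n=X_j-X_{j+1}$.

At time $\tau_i$, the two levels evaluate $\beta$ at points at most $\|\Delta_{i-1}\|+Ch\eta$ apart. Hence

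$$f(\tau_i,e_{i-1})=V_{l(i)}+\rho_i,\qquad\|\rho_i\|\le M\|\Delta_{i-1}\|+Ch\eta .$$

Subtracting the two recursions gives $\Delta_i-\Delta_{i-1}=A_i+\tilde A_i+h\rho_i$, where

$$A_i=\tfrac h2\big(\kappa(\tau'_{2i-1})+\kappa(\tau'_{2i})\big)-\int_{(i-1)h}^{ih}\kappa(r)\,\mathrm dr,\qquad\tilde A_i=h\Big(V_{l(i)}-\tfrac12(V_{2i-1}+V_{2i})\Big).$$

Set

$$Q(A)=\Big\|\sum_{i\le n}A_i\Big\|^2+h\sum_{m<n}\Big\|\sum_{i\le m}A_i\Big\|^2 .$$

Apply Gronwall's inequality to $h\sum_{i\le m}\rho_i$, and then the Cauchy–Schwarz inequality. On every run,

$$\|\Delta_n\|\le C\Big(\delta+Q(A)^{1/2}+Q(\tilde A)^{1/2}\Big). \tag{7}$$

The $A_i$ are independent, centered and bounded by $Ch\eta$. Conditionally on $\tau'$, so are the $\tilde A_i$. Therefore

$$\mathbb E[Q(A)]\le C\delta^2,\qquad\mathbb E[Q(\tilde A)\mid\tau']\le C\delta^2\quad\text{for every }\tau'. \tag{8}$$

**Step 4: reweighting.** Once the two Heun paths are computed, $A$ is a known function of $\tau'$. Once the fine checks are made, $\tilde A$ is a known function of $l(\cdot)$. We can therefore proceed in the following order, with at most $9n$ evaluations. Densities and expectations refer to the law of Step 3.

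1. Compute $u$ and $u'$.
2. Draw $\tau'$ with density $L_1=(\delta^2+Q(A))/\mathbb E[\delta^2+Q(A)]$, and run the fine checks to obtain $X'$.
3. Draw $l(\cdot)$ with density $L_2=(\delta^2+Q(\tilde A))/\mathbb E[\delta^2+Q(\tilde A)\mid\tau']$, and run the coarse checks to obtain $X$.
4. Set $W=1/(L_1L_2)$.

Since $Q$ is quadratic, its conditional expectations are explicit, and both draws can be made one coordinate at a time.

Property 2 is the change of measure formula. By (8),

$$W\le\frac{C}{(1+Q(A)/\delta^2)(1+Q(\tilde A)/\delta^2)}.$$

Together with (7), this gives $W\le C$ and $W\|X'-X\|\le C\delta$, which is Property 3.

**Step 5: levels $j\ge J$ for finite $K$.** At level $J$ each window is a single step, so $X_J$ is deterministic. Its recursion is the explicit version of the implicit recursion satisfied by the true error $e$. The increments of $e$ are at most $C\gamma\eta$, so Gronwall's inequality gives $\|X_J-x^\star\|\le C\gamma\eta\le C\delta$.

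For $j>J$, define $X_j$ by inverting the steps of (1) one after another. For each step, use $\nu=3(j-J+1)$ iterations of $x\mapsto x_{k+1}-\gamma b(t_k,x)$, started at $x_{k+1}$. Each local error is at most $(\gamma M)^{\nu+1}$, so

$$\|X_j-x^\star\|\le CK(\gamma M)^{\nu+1}\le C2^{-3j}.$$

For $j\ge J$, the triple $(X_j,X_{j+1},1)$ thus has all four properties. ∎

### C.2. The verifier

Let $n_0$ be the smallest power of two that is at least $(C_2d)^{1/\alpha}$, where $C_2\ge4M$ is chosen below. If $K\le n_0$, we run (1). Assume now that $K>n_0$.

The interpolated draft and target trajectories both solve the ODE up to a velocity error $Ch_0$, and both end at $y$. They therefore stay within $Ch_0$ of each other. All points appearing in (5) lie within $C$ of $z$. For such points, the identity

$$h^{-1}\log\det(\mathrm{Id}+hA)=\int_0^1\mathrm{tr}\big(A(\mathrm{Id}+shA)^{-1}\big)\,\mathrm ds$$

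and the definition of $\mathcal B_\alpha$ give

$$|g_h(t,x)-g_{h'}(t',x')|\le CdB(z)\big(|t-t'|^\alpha+\|x-x'\|^\alpha+|h-h'|\big). \tag{9}$$

By Property 3 of Proposition 3.3,

$$W\|X'-X\|^\alpha=W^{1-\alpha}\big(W\|X'-X\|\big)^\alpha\le C2^{-j\theta}.$$

Combining this with Property 1 and (9), the variable in (5) satisfies

$$|\xi|\le CdB(z)\Big(n_0^{-\alpha}+\frac1{C_1d}\Big)\le CB(z)\Big(\frac1{C_2}+\frac1{C_1}\Big).$$

Since $\theta\ge\alpha$, we also have $\sum_{j\ge j_0}\pi_j\le C_1/(C_2(1-2^{-\theta}))$. Choose $C_1$, and then $C_2$, so large that $|\xi|\le B(z)/2$ and $\sum_j\pi_j\le1$. By Properties 1 and 2 the expectation of (5) telescopes to (4), so $\mathbb E[\xi]=\ell(z)$.

We now remove the Jacobians. Forward differences with step $s$ use $d+1$ evaluations and approximate $\nabla_xb$ within $M\sqrt d\,s^\alpha$. By Lemma A.1, $O(d)$ evaluations thus give an unbiased estimate of any value of $g_h$ within any prescribed tolerance. Formula (5) is linear in at most four such values, with known coefficients. We choose the tolerances so that $\xi$ changes by at most $1/8\le B(z)/2$. Then (2) holds.

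The draft costs $n_0$ evaluations. By Property 4, the verifier stops almost surely, and its expected cost is at most

$$C(n_0+d)+Cd\sum_{j\le J}2^{j(1-\theta)}+CdK\sum_{j>J}(j-J+1)2^{-j\theta}\le C\big(d^{1/\alpha}+dS_K\big).$$

The last sum is absent when $K=\infty$. Proposition 3.2 concludes the proof. ∎

## D. Lower bounds

It suffices to take $d=M=1$, since a one-dimensional field can act on the first coordinate alone. Primes now denote derivatives.

Two constructions use countably many independent coefficients, uniform on $[-1,1]$. We let each evaluation reveal all the coefficients on which its value depends. For a finite set of coefficients, the event that none of them has been revealed depends only on the other coefficients and on the algorithm's randomness. The same is true of the run on that event. Unrevealed coefficients therefore remain conditionally independent and uniform.

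### D.1. Prescribing the first steps

**Lemma D.1.** *There is an absolute $\epsilon_0>0$ with the following property. Let $w\in C^1(\mathbb R)$ satisfy $|w|,|w'|\le\epsilon_0$ and, if $\alpha>0$, $[w']_\alpha\le\epsilon_0$. For every $K\le\infty$ there is a field $b^w$ with $2b^w\in\mathcal B_\alpha$ whose sampler is $z\mapsto z+w(z)$. It vanishes for $t\ge1/3$, and for $x$ outside any interval containing the support of $w$. It is smooth if $w$ is.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1/3,\infty)$. Let $\chi_K(t)=K(\chi(t+1/K)-\chi(t))$, with $\chi_\infty=\chi'$. Define

$$b^w\big(t,z+\chi(t)w(z)\big)=\chi_K(t)\,w(z).$$

The trajectory started at $z$ is exactly $z+\chi(t_k)w(z)$. The inverse $z(t,x)$ has partial derivatives $1/(1+\chi w')$ and $-\chi'w/(1+\chi w')$, and $\chi_K$ is bounded in $C^3$ uniformly in $K$. By the chain rule, all the required norms of $b^w$ are $O(\epsilon_0)$. ∎

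### D.2. Proof of Proposition 3.1

**Lemma D.2.** *Let $0\le k_0<K<\infty$. There is a random smooth field $b^*$, vanishing at the times $t_k$ with $k<k_0$, such that $2b^*\in\mathcal B_\alpha$ for all $\alpha$ and the following holds. Almost surely, if an algorithm stops after $R$ calls and lists finitely many pairs, one of which has the form $(z,F^q(z))$, then $R\ge K-k_0$.*

*Proof.* Let $\vartheta$ be smooth, positive on $(-1,1)$ and zero elsewhere, with $\vartheta(0)=1$. Set

$$b^*(t,x)=\sum_{k=k_0}^{K-1}\vartheta\big(2K(t-t_k)\big)u_k(x),\qquad u_k(x)=\epsilon_K\sum_{m\ge0}\sum_{l\in\mathbb Z}2^{-m^2}U_{k,m,l}\,\vartheta(2^mx-l).$$

For small $\epsilon_K$, the norm bounds hold for all values of the coefficients. Each evaluation concerns at most one pair $(k,x)$.

Suppose that a call evaluates $(k,x)$ for the first time. Some fine bump of $u_k$ is positive at $x$ and vanishes at all points where earlier calls evaluated $u_k$. Given those calls, $x+\gamma u_k(x)$ therefore has an atomless law. Almost surely, it differs from all the finitely many spatial points used in this call or an earlier one.

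Extend the algorithm as follows. Call $R+1$ uses all the listed points, and later calls follow the trajectory of every listed initial state. Let $z=z_{k_0},\dots,z_K$ be the trajectory of a correct pair, and let $r_k$ be the first call that evaluates $(k,z_k)$. The preceding paragraph, applied to the extended algorithm, gives

$$1\le r_{k_0}<r_{k_0+1}<\dots<r_{K-1}<R+1 .$$

Hence $R\ge K-k_0$. ∎

Proposition 3.1 follows by taking $k_0=0$ and applying Fubini's theorem. ∎

### D.3. Proof of the lower bound in Theorem 4.1

Let $K\ge2$, and take $b^*$ from Lemma D.2 with $k_0=\lceil K/2\rceil$. Fix its coefficients, and let $F$ be its sampler, which is invertible. Run an algorithm that is exact on $\mathcal B_0$ with the field $b^*$. Let $Y$ be its output and $Z=F^{-1}(Y)$. We show that, with constant probability, the algorithm evaluates the field exactly at the spatial point $Z$.

Let $\varrho$ be smooth and supported in $(-1,1)$, with $\varrho(x)=x$ on $[-\frac12,\frac12]$. For $a\in\mathbb R$ and $0<h\le1$, set $w(x)=\epsilon h\varrho((x-a)/h)$. For a small absolute $\epsilon>0$, Lemma D.1 applies with $\alpha=0$, uniformly in $a$ and $h$. The field $b^*+b^w$ lies in $\mathcal B_0$, has sampler $F\circ(\mathrm{id}+w)$, and equals $b^*$ wherever $|x-a|\ge h$.

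Let $E_h$ be the event that no evaluation has its spatial point within $2h$ of $Z$. On $E_h\cap\{|Z-a|\le h/2\}$, the run is identical for $b^*$ and $b^*+b^w$. Exactness for the second field gives

$$\mathbb P\big(E_h,\ |Z-a|\le\tfrac h2\big)\le\mathbb P\big(|Y_0+w(Y_0)-a|\le\tfrac h2\big)=\mathbb P\Big(|Y_0-a|\le\tfrac h{2(1+\epsilon)}\Big).$$

Integrating over $a\in\mathbb R$ yields $\mathbb P(E_h)\le1/(1+\epsilon)$.

Now let $h\to0$. There are finitely many evaluations, so $Z$ is itself an evaluated point with probability at least $\epsilon/(1+\epsilon)$. On that event, pairing each evaluated point with $Y$ produces a finite list containing $(Z,F(Z))$. Averaging over $b^*$ and applying Lemma D.2 gives

$$\mathbb E[R]\ge\frac{\epsilon}{1+\epsilon}\lfloor K/2\rfloor .\qquad∎$$

### D.4. Proof of the lower bound in Theorem 4.2

Let $N$ be the number of evaluations of an exact algorithm. Runs with $N=0$ do not depend on the field. Comparing $b\equiv0$ with $b\equiv1$ therefore gives

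$$\mathbb E[N]\ge\|\mathcal N(0,1)-\mathcal N(1,1)\|_{\rm TV}>0. \tag{10}$$

This settles $\alpha>1/2$, where $S_K$ is bounded. Assume now that $0<\alpha\le1/2$. We first give the density oscillations at all scales, and then translate it by an amount that is hard to learn.

**A rough density.** Fix $\zeta\in C_c^\infty(\mathbb R)$ with $\int\zeta=1$, and set

$$\Xi(x)=\zeta(x)\sum_{j\ge0}2^{-j(1+\alpha)}\cos(2^jx).$$

This function is $C^{1,\alpha}$, because

$$\sum_{j\ge0}2^{-j\alpha}\min(1,2^js)\le Cs^\alpha\qquad\text{for }s>0. \tag{11}$$

For small $\epsilon>0$, the map $\Phi^{-1}\circ(\Phi+\epsilon\Xi)$ is the identity outside a compact set and is $O(\epsilon)$-close to it in $C^{1,\alpha}$. Its inverse is thus $\mathrm{id}+w$, with $w$ as in Lemma D.1. The variable $V=Y_0+w(Y_0)$ has density $\varphi+\epsilon\Xi'$.

Let $\omega=2^j$. In $\int\Xi(x)e^{\mathrm i\omega x}\mathrm dx$, the resonant term equals $\frac12\omega^{-1-\alpha}$. All other terms have frequency at least $\omega/2$ in absolute value, and they contribute $O(\omega^{-3})$ in total since $\zeta$ is smooth. Hence there is $j_1$, depending only on $\alpha$, such that

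$$\big|\mathbb E[e^{\mathrm i\omega V}]\big|\ge c\,\omega^{-\alpha}\qquad\text{for }\omega=2^j,\ j\ge j_1. \tag{12}$$

**A hidden translation.** Let $\psi\ge0$ be smooth, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Define

$$b^\circ(t)=\epsilon\sum_{m\ge0:\ 2^m\le K/8}\ \sum_{l=0}^{2^m-1}U_{m,l}\,2^{-m(1+\alpha)}\,\psi\big(2^m(2t-1)-l\big).$$

This field is supported in $t\ge1/2$, and bumps of the same scale have disjoint supports. By (11), $b=b^w+b^\circ$ lies in $\mathcal B_\alpha$ for small $\epsilon$.

The sampler of $b$ outputs $V+D$, where $D=\sum a_{m,l}U_{m,l}$ for deterministic numbers $a_{m,l}$. Each bump has a plateau of length $2^{-m}/4\ge2/K$, so

$$a_{m,l}\ge a_m:=\epsilon\,2^{-m(2+\alpha)}/8 .$$

The algorithm is exact for every value of the coefficients. Its output $Y$ therefore satisfies

$$\mathbb E[e^{\mathrm i\omega(Y-D)}]=\mathbb E[e^{\mathrm i\omega V}]. \tag{13}$$

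**What the run leaves unknown.** Condition on the run, including all revealed coefficients. This determines $Y$ and $N$. Let $m$ be the least integer with $2^m\ge2(N+2)$, and suppose first that $2^m\le K/8$. An evaluation reveals at most one coefficient of each scale, so $\nu\ge2^{m-1}\ge2$ coefficients of scale $m$ remain unrevealed. Since $(\sin x/x)^2\le(1+x^2/3)^{-1}$,

$$\big|\mathbb E[e^{-\mathrm i\omega D}\mid\text{run}]\big|\le\Big(1+\frac{\omega^2a_m^2}3\Big)^{-\nu/2}\le\frac6{\nu\omega^2a_m^2}\le C\,\frac{(N+2)^{3+2\alpha}}{\omega^2}.$$

For $\omega=2^j$, put $n_j=\omega^{2/(3+2\alpha)}$, so that $\omega^{-\alpha}=n_j^{-\theta}$. When $n_j\le K$, the left-hand side above is thus at most $C\min\{1,((N+2)/n_j)^3\}$. This bound also holds if $2^m>K/8$, because then $N+2>n_j/32$.

Combining it with (12) and (13), we obtain

$$n_j^{-\theta}\le C\,\mathbb E\Big[\min\Big\{1,\Big(\frac{N+2}{n_j}\Big)^3\Big\}\Big]\qquad\text{for }j\ge j_1,\ n_j\le K.$$

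Multiply by $n_j$ and sum over these $j$. The sequence $n_j$ is geometric, so $\sum_jn_j\min\{1,(x/n_j)^3\}\le Cx$ for all $x>0$. Therefore

$$\mathbb E[N+2]\ge c\sum_{j\ge j_1,\ n_j\le K}n_j^{1-\theta}\ge c'S_K-C .$$

Together with (10), this gives $\mathbb E[N]\ge c''S_K$ on average over the coefficients, and hence in the worst case. The argument includes $K=\infty$, where the bound is infinite. This proves Theorem 4.2 and completes the proof of Corollary 5.1. ∎
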